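# THE APPROACH TO EQUILIBRIUM OF A MARKOV RENEWAL PROCESS WITH BETA PROCESS HAZARDS

Claude

*Autonomous unpublished manuscript*

> We determine how fast an irreducible Markov renewal process with finitely many states, at least two, forgets its initial state when it is drawn from a Dirichlet times Beta process prior or from any of its posteriors. The prior cumulative hazards are assumed to grow at least linearly, and the parameters to satisfy a variation bound. Almost surely, the remainders of the transition probabilities and of the renewal functions are logarithmically equivalent to a product of Bessel functions, one for each atom of the sojourn-time distributions. Constant prior precision gives the rate $\exp(-C\log^3t)$. Constant prior hazard with exponentially growing precision gives $\exp(-Ct^\alpha)$. Both constants are identified.

*Key words and phrases.* Markov renewal process, Beta process, Bayes nonparametrics, renewal theorem, Diophantine approximation.

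**1. Introduction.** Phelan (1990) proved that Dirichlet priors for the transition probabilities, combined with the Beta process priors of Hjort (1990) for the cumulative hazards, form a conjugate family for a Markov renewal process observed over an interval. His process need not be hierarchical, so its states may be revisited indefinitely and there is an equilibrium to approach. This paper asks how fast a process drawn from the prior, or from the posterior, approaches it.

The prior guess does not answer the question. That guess may be a Markov process, which converges exponentially fast. But the sojourn-time distributions $\phi_i$ drawn from the prior are purely atomic, and the rate depends on the arithmetic of infinitely many random atoms.

Let $\Delta(t)$ be the largest distance, from time $t$ on, between a transition probability and its limit (with at least two states), or between a renewal function and its asymptote. Let $\rho_i$ be the long-run rate of visits to state $i$. Under the irreducibility, tail and variation conditions of Definition 2.1, we show that almost surely

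$$\Delta(t)\approx\prod_i\prod_x e^{-t\rho_i\phi_i\{x\}}I_0\big(t\rho_i\phi_i\{x\}\big),$$

where $I_0$ is the modified Bessel function. The logarithms of the two sides are asymptotically equal. If the product is at least $\exp(-t^{1/3})$, the two sides agree to within a power of $t$. The theorem also covers polynomially decaying masses placed at independent points whose density has bounded variation and an exponential moment, as in Pitman–Yor priors.

Stone (1965) obtained an exponential rate in the renewal theorem from an exponential moment and Cramér's condition, which atomic distributions violate. Carlsson (1983) obtained polynomial rates under Diophantine conditions. The closest work is Boyer (2015). For smooth test functions, he shows that a Diophantine condition gives decay faster than any power, and that exponential decay requires Cramér's condition. Our distributions satisfy his condition with every positive exponent, a case in which his results leave the rate undetermined.

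For the central limit theorem, Bobkov (2018) relates polynomial rates to Diophantine properties. Dolgopyat and Fernando (2023) show that with $d+1$ typical atoms the Edgeworth error has order $n^{-d/2}$, the size of the largest jump. Our setting differs in this respect: when the rate is $\exp(-Ct^\alpha)$, the jumps are smaller than a power of the remainder with exponent greater than one.

The upper bound combines Fourier smoothing with a first moment calculation. The lower bound requires a root of the characteristic equation at a height that may be exponentially large. We find one among a family of frequencies at which the phases of the atoms are nearly pairwise independent, using the linear forms modulo a prime of Joffe (1971). The passage from an approximate root to an exact one is in the spirit of Boyer's Lemma 2.5.

Section 2 defines the remainders and the priors. Section 3 states the main result, Theorem 3.1, and proves it through four propositions. Section 4 evaluates the rate and compares it with the jumps.

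## 2. Remainders and the prior.

2.1. *Remainders.* Let $(J_n,S_n)$, $n\ge0$, with $S_0=0$, be a Markov renewal process on $\{1,\dots,m\}$ with transition distributions $Q_{ij}=p_{ij}\phi_i$. The matrix $p$ is irreducible, with stationary distribution $\pi$. Each $\phi_i$ is a distribution on $(0,\infty)$ with mean $\mu_i$ and an exponential moment, that is, $\int e^{\gamma x}d\phi_i<\infty$ for some $\gamma>0$. Put $\rho_i=\pi_i/\sum_l\pi_l\mu_l$, so that $\sum_i\rho_i\mu_i=1$.

With $J(t)$ the state occupied at time $t$, define

$$P_{ij}(t)=P(J(t)=j\mid J_0=i),\qquad U_{ij}(t)=\sum_{n\ge1}P(J_n=j,\ S_n\le t\mid J_0=i).$$

In the nonlattice case $P_{ij}(t)\to\rho_j\mu_j$, and $U_{ij}(t)-\rho_jt$ tends to a constant $u_{ij}$. The remainders are

$$\Delta^P_{ij}(t)=\sup_{s\ge t}|P_{ij}(s)-\rho_j\mu_j|,\qquad \Delta^U_{ij}(t)=\sup_{s\ge t}|U_{ij}(s)-\rho_js-u_{ij}|.$$

Both reduce to one scalar problem. Fix $j$, and let $G$ be the distribution of the time between successive visits to $j$. Its mean is $\mu=1/\rho_j$. Write $\hat G(z)=\int e^{-zx}dG(x)$, and likewise for other measures. The number of visits to $i$ in such a cycle has mean $\mu\rho_i$ and an exponential moment. If $g$ is the joint generating function of these numbers, then

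$$(2.1)\qquad \hat G=g(\hat\phi_1,\dots,\hat\phi_m),\qquad g(1-u_1,\dots,1-u_m)=1-\mu\sum_i\rho_iu_i+O(|u|^2)$$

for complex $u$ near $0$.

For a finite signed measure $F$ on $[0,\infty)$ with an exponential moment, put

$$f(t)=\sum_{k\ge0}(F*G^{*k})[0,t],\qquad \ell(t)=\operatorname*{Res}_{z=0}\frac{e^{zt}\hat F(z)}{z(1-\hat G(z))},\qquad r=f-\ell .$$

The function $\ell$ is affine, and the renewal theorem gives $r(t)\to0$ when $G$ is nonlattice [Feller (1971), Chapter XI].

We obtain $f=U_{ij}$ by taking for $F$ the first passage distribution $F_{ij}$ from $i$ to $j$, with $F_{jj}=G$. Counting entrances minus exits, we obtain $f=P_{ij}$ by taking $F=F'-F'*\phi_j$, where $F'=F_{ij}$ if $i\ne j$ and $F'$ is the unit mass at $0$ otherwise. In each case the remainder is $\sup_{s\ge t}|r(s)|$.

Next define $h(\lambda)=\lambda-\log I_0(\lambda)$ for $\lambda\ge0$, so that

$$(2.2)\qquad e^{-h(\lambda)}=\frac1{2\pi}\int_0^{2\pi}e^{-\lambda(1-\cos\theta)}d\theta .$$

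The function $h$ is increasing and concave, with $h(0)=0$. Its derivative $h'=1-I_1/I_0$ is at most $1$, and $h'(\lambda)\sim1/(2\lambda)$ as $\lambda\to\infty$. For $n\in R_+^m$ and $t\ge0$, put

$$H(n)=\sum_i\sum_xh(n_i\phi_i\{x\}),\qquad H_t=H(t\rho).$$

Then $H$ is increasing, concave and 1-Lipschitz in each coordinate. If there are infinitely many atoms, then $h(2\lambda)-h(\lambda)\to\frac12\log2$ gives

$$(2.3)\qquad H_{2t}-H_t\to\infty,\qquad H_t/\log t\to\infty .$$

2.2. *The prior.* The rows of $p$ are independent Dirichlet vectors with parameters $\beta_{ij}\ge0$. Independently, the cumulative hazards $A^i$ are independent Beta processes with prior guess $b_i$ and precision $c_i>0$.

We suppose that $b_i$ has finitely many jumps, all less than 1, and that its continuous part has a density $a_i$. At the jump times of $b_i$, the process $A^i$ has independent Beta distributed jumps. Its other jumps, with times $s$ and sizes $x$, form a Poisson process of intensity

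$$(2.4)\qquad a_i(s)c_i(s)x^{-1}(1-x)^{c_i(s)-1}ds\,dx,\qquad 0<x<1 .$$

The distribution $\phi_i$ is purely atomic, with

$$(2.5)\qquad \phi_i\{s\}=\Delta A^i_s\prod_{u<s}(1-\Delta A^i_u),\qquad E\,\phi_i(s,\infty)\le e^{-b_i(s)} .$$

DEFINITION 2.1. The prior is *regular* if the directed graph $\{(i,j):\beta_{ij}>0\}$ is strongly connected and, for each $i$:

(i) $\liminf_{s\to\infty}b_i(s)/s>0$;

(ii) for some $\omega$ and all $s$, the numbers $a_i(s)$ and $c_i(s)$ and the total variations of $a_i$ and $\log c_i$ over $[0,s]$ are at most $\omega e^{\omega s}$.

Conditions (i) and (ii) hold, for example, for constant precision with an exponential or Gompertz guess, or a Weibull guess of shape at least 1.

Suppose the process is observed over $[0,t_0]$. Let $N_i(s)$ count the completed sojourns in $i$ of length at most $s$. Let $Y_i(s)$ count the sojourns in $i$, finished or not, of observed length at least $s$. Theorem 3.1 of Phelan (1990) states that the posterior belongs to the same family. The transition counts are added to the $\beta_{ij}$, and $c_i$ and $db_i$ become

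$$c_i+Y_i\qquad\text{and}\qquad (c_i\,db_i+dN_i)/(c_i+Y_i).$$

Since $Y_i$ is a step function vanishing after $t_0$, every posterior of a regular prior is regular. The functions $a_i$ and $c_i$ are unchanged after $t_0$.

The proof uses the following property of the prior. Here $\|\cdot\|$ is the total variation norm.

DEFINITION 2.2. Random distributions $\phi_1,\dots,\phi_m$ are *scattered* if there are a finite nonrandom set $D$ and a positive integer $\kappa$ with the following property. For each large integer $N$, put $q=N^\kappa$. On an extension of the probability space there are random masses $w_{ik}\ge0$ with $\sum_kw_{ik}\le1$, random integers $l_{ik}$, and independent uniform variables $\zeta_{ik}$ on $[0,1)$, for $1\le k\le q$. The array $\zeta$ is independent of $(w,l)$, and with probability $1-O(N^{-2})$,

$$(2.6)\qquad \Big\|\phi_i|_{D^c}-\sum_kw_{ik}\,\delta_{(l_{ik}+\zeta_{ik})/q}\Big\|\le\frac1N\quad\text{for all }i .$$

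**3. The rate of convergence.** Our main result is the following.

THEOREM 3.1. *Let $\phi_1,\dots,\phi_m$ be scattered, and suppose that almost surely each has an exponential moment and infinitely many atoms. Then almost surely, for every irreducible $p$ and all $i,j$,*

$$(3.1)\qquad -\log\Delta(t)=H_t+O\big(\log t+H_t^{3/2}t^{-1/2}\big),\qquad t\to\infty,$$

*for $\Delta=\Delta^U_{ij}$ and, if $m\ge2$, for $\Delta=\Delta^P_{ij}$. Moreover, $\log t=o(H_t)$ and $H_t=O(t^a)$ for some $a<1$, so that $-\log\Delta(t)\sim H_t$.*

*The hypotheses hold under every regular prior and under each of its posteriors.*

The constant implied in (3.1) may depend on $p$ and the $\phi_i$. The first two propositions below are probabilistic and the last two are deterministic. Throughout, $C$ denotes a positive constant that may change from line to line.

PROPOSITION 3.1. *Under a regular prior the $\phi_i$ are scattered, and almost surely each has an exponential moment and infinitely many atoms.*

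PROOF. The exponential moment follows from (2.5) and condition (i). There are infinitely many jumps, each less than 1, and they are summable on bounded intervals. So there are infinitely many atoms.

Let $D$ contain the jump times of all the $b_i$. We treat each state independently and drop its index. Choose an integer $L$ of order $\log N$ with $e^{-b(L)}\le N^{-3}$. Choose $B$, independent of $N$, so that $L$ and the four quantities in (ii), for $s\le L$, are at most $N^B$. Put $\varepsilon=N^{-3B-3}$.

Retain the fixed jumps, and the Poisson jumps with $s\le L$ and $x\ge\varepsilon$. The atoms of $\phi$ at the discarded jumps have expected total mass at most

$$e^{-b(L)}+2\varepsilon\int_0^Lac\,ds\le3N^{-3}.$$

Let $\phi^\circ$ be given by (2.5) using only the retained jumps. It has total mass at most 1 and dominates $\phi$ on the retained atoms. Hence $\|\phi-\phi^\circ\|$ is at most twice the discarded mass, and so at most $1/N$ with probability $1-O(N^{-2})$.

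Divide $[0,L)$ into cells of length $1/q$. The derivative of $c(1-x)^{c-1}$ with respect to $\log c$ has norm at most 2 in $L^1(0,1)$. Therefore the $L^1$-valued function $s\mapsto a(s)c(s)(1-x)^{c(s)-1}$ has variation $O(N^{2B})$ on $[0,L]$. Averaging (2.4) in $s$ over each cell thus changes the intensity of the retained Poisson jumps by $O(N^{2B}/(\varepsilon q))$ in total variation. The original and averaged Poisson processes can be coupled to agree except with a probability of this order.

The averaged process has mean at most $N^B/(\varepsilon q)$ in each cell and $N^{2B}/\varepsilon$ in all. Take $\kappa\ge9B+8$. With probability $1-O(N^{-2})$, the two processes agree, there are at most $q$ points, and no cell contains two points or both a point and an element of $D$.

When the last two conditions hold, the order of the retained jumps is determined by their cells. So the masses of $\phi^\circ$ are functions of the cells, the sizes and the fixed jumps. Take the masses outside $D$, padded with zeros, as the $w_k$, and take all $w_k=0$ when those conditions fail. The positions of the points of the averaged process within their cells are independent uniform variables, independent of these quantities. This gives (2.6). □

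Write $\mathrm i=\sqrt{-1}$, and put

$$d_i(\xi)=1-|\hat\phi_i(\mathrm i\xi)|,\qquad W_i=1-\phi_i(D),\qquad k_t(\xi)=\min(\xi^{-1},e^t\xi^{-2}).$$

Note that $\int_1^\infty k_t=t+1$. The next proposition shows that the same quantity $H(n)$ governs both the average over all high frequencies and the contribution of one well chosen frequency.

PROPOSITION 3.2. *Let the $\phi_i$ be scattered. There is a constant $C_0$ such that almost surely, for all large $N$, all $n\in\{1,\dots,N\}^m$ and all $\eta\in\{0,1/N,\dots,1\}^m$, the following hold.*

(a) $\displaystyle\int_{N^{2\kappa}}^\infty\exp\Big(-\sum_in_id_i(\xi)\Big)k_N(\xi)\,d\xi\le N^{C_0}e^{-H(n)}$.

(b) *There are $\xi\ge2$ and $y_1,\dots,y_m\ge0$ such that*

$$\sum_in_iy_i+\log\xi\le H(n)+C_0\log N$$

*and, for every $i$,*

$$\big|\hat\phi_i(\mathrm i\xi)-\phi_i(D)-(W_i-y_i)e^{\mathrm i\eta_i}\big|\le C_0/N .$$

PROOF. There are $O(N^{2m})$ pairs $(n,\eta)$. By the Borel–Cantelli lemma, it suffices to show for each pair that (2.6) holds and the assertion fails with probability $O(N^{-2m-2})$. We condition on $(w,l)$ throughout.

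Put $\tilde W_i=\sum_kw_{ik}$ and $\tilde H=\sum_{i,k}h(n_iw_{ik})$. Under (2.6),

$$|W_i-\tilde W_i|\le1/N,\qquad |H(n)-\tilde H|\le m+m|D|h(N)=O(\log N).$$

For an array of phases $\theta=(\theta_{ik})$, define

$$V_i(\theta)=\sum_kw_{ik}e^{-\mathrm i\theta_{ik}},\qquad Z(\theta)=\sum_in_i\big(\tilde W_i-|V_i(\theta)|\big)\in[0,mN].$$

Let $P_0$ and $E_0$ refer to independent uniform phases. Under $P_0$ the $V_i$ are independent and rotation invariant. Using (2.2) first for the individual phases and then for the arguments of the $V_i$, we get

$$e^{-\tilde H}=E_0\exp\Big(-\sum_in_i(\tilde W_i-\operatorname{Re}V_i)\Big)=E_0\Big[e^{-Z}\prod_ie^{-h(n_i|V_i|)}\Big].$$

Consequently,

$$(3.2)\qquad e^{-\tilde H}\le E_0e^{-Z}\le e^{mh(N)}e^{-\tilde H}.$$

*Proof of* (a). Let $\theta(\xi)$ be the array $\xi(l_{ik}+\zeta_{ik})/q$ modulo $2\pi$. For $\xi\ge q^2$, its $mq$ entries are independent, with densities at most $1+2\pi/q$ times the uniform density. So $Ee^{-Z(\theta(\xi))}\le e^{2\pi m}E_0e^{-Z}$.

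Under (2.6), the triangle inequality gives $\sum_in_id_i(\xi)\ge Z(\theta(\xi))-2m$. Integrate against $k_N$, and apply (3.2) and Markov's inequality at $N^{2m+2}$ times the mean. This proves (a).

*Proof of* (b). We have $E_0e^{-Z}\le\sum_{v=1}^{mN}e^{1-v}P_0(Z\le v)$. By (3.2), some $v$ satisfies $P_0(Z\le v)\ge e^{v-1-\tilde H}/(mN)$. Let $\Gamma$ be the set of arrays for which

$$Z\le v\qquad\text{and}\qquad\big|V_i-|V_i|e^{\mathrm i\eta_i}\big|\le\pi/N\quad\text{for all }i .$$

Rotation invariance gives

$$(3.3)\qquad P_0(\Gamma)\ge N^{-m}P_0(Z\le v)\ge e^{v-1-\tilde H}/(mN^{m+1}).$$

Put $T=\lceil N^{2m+2}/P_0(\Gamma)\rceil$ and $B=N^{|D|}$. Let $R$ be the least prime in $(TBN,2TBN]$. Divide the torus $(\mathbb R/\mathbb Z)^D$ into $B$ boxes of side $1/N$. The pigeonhole principle provides:

- a set $\mathcal T$ of $T$ integers $\nu\in[0,TB)$ such that $\nu qx$ is within $1/N$ of an integer for all $x\in D$;
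- an integer $u\in[1,B]$ such that $uRqx$ is within $1/N$ of an integer for all $x\in D$.

Consider the frequencies

$$\xi_\nu=2\pi q(\nu+uR),\qquad\nu\in\mathcal T .$$

They satisfy $|e^{-\mathrm i\xi_\nu x}-1|\le4\pi/N$ for $x\in D$. Also $2\le\xi_\nu\le N^CT$, so (3.3) gives

$$(3.4)\qquad v+\log\xi_\nu\le\tilde H+C\log N .$$

Expand each $\zeta=\zeta_{ik}$ as $e_1/R+(e_2+\zeta')/R^2$. Here $e_1,e_2$ are independent and uniform on $\{0,\dots,R-1\}$, and $0\le\zeta'<1$. Modulo 1,

$$(\nu+uR)(l+\zeta)\equiv\frac{\nu e_1+ue_2}R+\Big[\frac{\nu(e_2+\zeta')}{R^2}+\frac{u\zeta'}R\Big],$$

and the bracket lies in $[0,2/N]$. For $\nu\ne\nu'$, the linear map $(e_1,e_2)\mapsto(\nu e_1+ue_2,\ \nu'e_1+ue_2)$ has determinant $u(\nu-\nu')\not\equiv0\pmod R$. Its two coordinates are therefore independent and uniform modulo $R$.

Take new independent uniform variables $\zeta^\nu_{ik}$ on $[0,1)$, and define $\theta^\nu$ entry by entry as $2\pi(\nu e_1+ue_2+\zeta^\nu)/R$ modulo $2\pi$. The arrays $\theta^\nu$ are pairwise independent and each has law $P_0$. Each entry of $\theta^\nu$ is within $4\pi/N$ of the corresponding entry of $\theta(\xi_\nu)$.

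By Chebyshev's inequality, the probability that no $\theta^\nu$ lies in $\Gamma$ is at most $1/(TP_0(\Gamma))\le N^{-2m-2}$. If $\theta^\nu\in\Gamma$, take $\xi=\xi_\nu$ and $y_i=\tilde W_i-|V_i(\theta^\nu)|$. Then $\sum_in_iy_i\le v$, and (2.6) gives

$$\hat\phi_i(\mathrm i\xi)=\phi_i(D)+V_i(\theta^\nu)+O(1/N).$$

Together with (3.4) and the definition of $\Gamma$, this proves (b). □

In the next two propositions $p$ and the $\phi_i$ are fixed, and $F,G,f,\ell,r$ are as in Section 2.1. We put $d=\sum_i\rho_id_i$ and assume that $d(\xi)>0$ for $\xi\ne0$. By (2.1), this implies $|\hat G(\mathrm i\xi)|<1$ for $\xi\neq0$.

PROPOSITION 3.3. *There are $C$ and $\varepsilon_0>0$ such that, for large $t$ and $t^{-1/2}\le\varepsilon\le\varepsilon_0$,*

$$\sup_{t\le s\le2t}|r(s)|\le Ct\int_1^\infty e^{-(1-C\varepsilon)td(\xi)}k_t(\xi)\,d\xi+Ct^2e^{-\varepsilon^2t/C}.$$

PROOF. By linearity we may assume that $F$ is a probability. Put $n=\lfloor(1-\varepsilon)t/\mu\rfloor$. Since $\hat G(-\sigma)\le\exp(\mu\sigma+C\sigma^2)$ for small $\sigma>0$, we can take $\sigma$ to be a small fixed multiple of $\varepsilon$ so that

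$$(3.5)\qquad e^{-\sigma s}\hat G(-\sigma)^n\le Ce^{-\varepsilon^2t/C},\qquad s\ge t-1 .$$

Let $f_n$ be the part of the series for $f$ with $k\ge n$. Chernoff's bound and (3.5) give

$$(3.6)\qquad f(s)=n+f_n(s)+O(te^{-\varepsilon^2t/C}),\qquad s\ge t-1 .$$

Put $\tau=e^{-t}$, and let $t-1\le s\le2t$. Laplace inversion gives the absolutely convergent integral

$$\frac1\tau\int_s^{s+\tau}f_n=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=1/t}e^{zs}\,\frac{e^{z\tau}-1}{\tau z^2}\,\frac{\hat F(z)\hat G(z)^n}{1-\hat G(z)}\,dz .$$

Move the segment $|\operatorname{Im}z|\le1$ to $\operatorname{Re}z=-\sigma$. If $\varepsilon_0$ is small, then $|1-\hat G(z)|\ge|z|/C$ on the rectangle swept out, and $|\hat G|\le e^{-1/C}$ on its horizontal sides. The only pole is at $0$, with residue $\ell(s)+\tau/(2\mu)-n$. The horizontal sides contribute $O(e^{-t/C})$. By (3.5), the left side contributes $O(\sigma^{-1}e^{-\varepsilon^2t/C})$.

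On the remaining rays, $z=1/t+\mathrm i\xi$ with $|\xi|\ge1$. There $|1-\hat G(z)|\ge1-\hat G(1/t)\ge1/(Ct)$, so the integrand is at most $Ct\,k_t(|\xi|)|\hat G(z)|^n$ in modulus. Since $g$ has nonnegative coefficients, (2.1) gives

$$|\hat G(z)|\le|\hat G(\mathrm i\xi)|+\frac\mu t\le1-(1-C\varepsilon)\mu\sum_i\rho_i\min(d_i(\xi),\varepsilon)+\frac\mu t .$$

Hence $|\hat G(z)|^n\le Ce^{-(1-C\varepsilon)td(\xi)}+Ce^{-\varepsilon t/C}$.

With (3.6), this proves the stated bound for $\tau^{-1}\int_s^{s+\tau}f-\ell(s)$. Finally, $f$ is nondecreasing, so $f(s)$ lies between its averages over $[s-\tau,s]$ and $[s,s+\tau]$. This adds an error $O(\tau)$. □

PROPOSITION 3.4. *There are $\gamma>0$ and $C$ with the following property. If $\hat G(z_0)=1$, $|z_0|\ge1$ and $-\gamma\le\operatorname{Re}z_0\le0$, then for all $t,L\ge0$,*

$$|\hat F(z_0)|\,e^{(t+L)\operatorname{Re}z_0}\le C|z_0|\Big(\sup_{t\le s\le t+L}|r(s)|+e^{-\gamma L}\Big).$$

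PROOF. Choose $\gamma$ so that $e^{3\gamma x}$ is integrable for $G$ and $|F|$. Put $s=t+L$ and

$$\chi(y)=\int_{(y,\infty)}e^{-z_0(x-y)}dG(x),\qquad y\ge0 .$$

Then $\int_0^\infty\chi=(1-\hat G(z_0))/z_0=0$.

Let $F_k=F*G^{*k}$ and $v_k=\int_{[0,s]}e^{-z_0u}dF_k(u)$. Because $\hat G(z_0)=1$,

$$v_k-v_{k+1}=e^{-z_0s}\int_{[0,s]}\chi(s-u)\,dF_k(u).$$

Sum over $k$, noting that $v_k\to0$. Set $f=0$ on the negative axis, and regard $r=f-\ell$ as a function on the whole line. Since $\int\chi=0$, we may replace $df$ by $dr$, which gives

$$e^{z_0s}v_0=\int_{(-\infty,s]}\chi(s-u)\,dr(u)=\int dG(x)\int_{(s-x,s]}e^{-z_0(x-s+u)}dr(u).$$

The left side is $e^{z_0s}\hat F(z_0)+O(e^{-\gamma L})$. Integration by parts bounds the inner integral on the right by

$$e^{\gamma x}(2+|z_0|x)\sup_{[s-x,s]}|r| .$$

For $x\le L$, this supremum is at most the one in the statement. For $x>L$ it is at most $C(1+x)$, because $r$ is bounded on $[0,\infty)$ and affine on the negative axis. These $x$ contribute $O(|z_0|e^{-\gamma L})$. □

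PROOF OF THEOREM 3.1. The last assertion follows from Proposition 3.1 and Section 2.2.

By (2.6) and the Borel–Cantelli lemma, almost surely for all large $N$ each $\phi_i$ gives mass at least $1-1/N$ to some set of $N^\kappa+|D|$ points. Fix a realization for which this, the hypotheses and the conclusion of Proposition 3.2 hold. Fix any irreducible $p$.

*Step 1: Growth of $H_t$.* We have $H_t\le Ct/N+CN^\kappa\log t$. Taking $N$ of order $t^{1/(\kappa+1)}$ gives $H_t=O(t^a)$ for some $a<1$. The relation $\log t=o(H_t)$ is in (2.3). From now on write $\delta=H_t/t$, so that $\delta\to0$ and $t\delta\to\infty$.

*Step 2: Low frequencies.* We claim that for each $b\in(0,1)$ there is a $C$ such that

$$(3.7)\qquad d(\xi)\ge\xi^{-b}/C,\qquad\xi\ge1 .$$

Suppose $d(\xi_0)\le\xi_0^{-b}$ for a large $\xi_0$. Take $N=\lfloor\xi_0^{1/(2\kappa)}\rfloor$ and all $n_i=\lceil N^b\rceil$. The $d_i$ are Lipschitz, so $\sum_in_id_i$ is bounded on $[\xi_0,\xi_0+1/N]$. The left side of Proposition 3.2(a) is then at least $N^{-2\kappa-1}/C$. By (2.3), its right side decreases faster than any power of $N$. This is a contradiction, so (3.7) holds for large $\xi$.

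If $d$ vanished at some $\xi\ne0$, it would vanish at every integer multiple of $\xi$. So $d>0$ away from $0$, and (3.7) follows by continuity. Propositions 3.3 and 3.4 now apply.

*Step 3: The upper bound for $\Delta$.* In Proposition 3.3, take $\varepsilon$ to be a large fixed multiple of $\delta^{1/2}$, so that the last term is at most $Ct^2e^{-H_t}$. Put

$$N=\Big\lceil t\Big(1+\sum_i\rho_i\Big)\Big\rceil,\qquad n_i=\lfloor(1-C\varepsilon)t\rho_i\rfloor .$$

Choose $b$ with $1-2\kappa b>a$. By (3.7), the range $1\le\xi\le N^{2\kappa}$ contributes $O(te^{-H_t})$ to the integral. The remaining range is bounded by Proposition 3.2(a), since $k_t\le k_N$. Concavity and the Lipschitz property give $H(n)\ge(1-C\varepsilon)H_t-m$. Thus, for a fixed $C$ and all large $t$,

$$\sup_{t\le s\le2t}|r(s)|\le e^{-H_t^-},\qquad H_t^-=H_t-C\log t-CH_t^{3/2}t^{-1/2}.$$

By the mean value theorem and (2.3),

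$$H^-_{2t}-H^-_t\ge(1-o(1))(H_{2t}-H_t)-C\log2\to\infty .$$

Applying the bound at $t,2t,4t,\dots$ therefore gives $\Delta(t)\le e^{-H_t^-}$.

*Step 4: The lower bound for $\Delta$.* Keep the same $N$. Apply Proposition 3.2(b) with $n_i=\lceil t\rho_i\rceil$, with $\eta_j=\lceil H_t\rceil/N$, and with $\eta_i=0$ for $i\ne j$. We obtain $\xi\ge2$ and $y_i\ge0$ such that

$$(3.8)\qquad t\sum_i\rho_iy_i+\log\xi\le H_t+C\log t .$$

In particular $y_i=O(\delta)$. The numbers $\delta_i=1-\hat\phi_i(\mathrm i\xi)$ satisfy

$$(3.9)\qquad\delta_i=y_i-\mathrm iW_i\eta_i+O(\delta^2+1/t)=O(\delta).$$

Since $\int|1-e^{-\mathrm i\xi x}|^2d\phi_i=2\operatorname{Re}\delta_i$, the Cauchy–Schwarz inequality gives $\hat\phi_i'(\mathrm i\xi)=-\mu_i+O(\delta^{1/2})$. The second derivatives are bounded in a strip about the imaginary axis. So, for $w=O(\delta)$,

$$(3.10)\qquad1-\hat\phi_i(\mathrm i\xi+w)=\delta_i+\mu_iw+O(\delta^{3/2}).$$

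By (2.1) and $\sum_i\rho_i\mu_i=1$, it follows that

$$1-\hat G(\mathrm i\xi+w)=\mu\Big(w+\sum_i\rho_i\delta_i\Big)+O(\delta^{3/2}).$$

Rouché's theorem now provides a root of $\hat G(z_0)=1$ with

$$z_0=\mathrm i\xi-\sum_i\rho_i\delta_i+O(\delta^{3/2}).$$

For large $t$ we have $1\le|z_0|\le2\xi$. Also $\operatorname{Re}z_0\le0$, since $|\hat G|<1$ in the open right half-plane. By (3.9),

$$(3.11)\qquad-\operatorname{Re}z_0\le\sum_i\rho_iy_i+O(\delta^{3/2}+1/t).$$

We next show that $|\hat F(z_0)|\ge1/t$. Like $\hat G$, a first passage transform is a generating function evaluated at $(\hat\phi_1,\dots,\hat\phi_m)$. It therefore equals $1+O(\delta)$ at $z_0$, which settles the case of $U_{ij}$.

For $P_{ij}$ there is the further factor $1-\hat\phi_j(z_0)$. By (3.9) and (3.10),

$$\operatorname{Im}\big(1-\hat\phi_j(z_0)\big)=-(1-\rho_j\mu_j)W_j\eta_j+O(\delta^{3/2}+1/t).$$

Here $\rho_j\mu_j<1$ because $m\ge2$, and $W_j>0$ because $\phi_j$ has infinitely many atoms. Since $\eta_j$ has exact order $\delta$ and $t\delta\to\infty$, the factor has modulus at least $\delta/C$. So again $|\hat F(z_0)|\ge1/t$ for large $t$.

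Apply Proposition 3.4 with $L=2H_t/\gamma$. Using (3.11) and then (3.8), we get

$$\Delta(t)+e^{-2H_t}\ge\exp\big(-H_t-C\log t-Ct\delta^{3/2}\big).$$

Both $\log t$ and $t\delta^{3/2}=H_t^{3/2}t^{-1/2}$ are $o(H_t)$, so the term $e^{-2H_t}$ is negligible. This proves (3.1). □

**4. Explicit rates and remarks.** Let $\psi'$ be the trigamma function, and for $0<\alpha<1$ put

$$\Lambda_\alpha=\int_0^\infty\lambda^{-\alpha}\Big(1-\frac{I_1(\lambda)}{I_0(\lambda)}\Big)d\lambda .$$

Let $K_i(y)$ be the number of atoms of $\phi_i$ of mass at least $y$.

COROLLARY 4.1. *Let $\Delta$ be any of the remainders in Theorem 3.1. The following hold almost surely.*

(i) *Suppose the prior is regular and each $c_i(s)$ equals a constant $c_i$ for all large $s$. Then, under the prior and every posterior,*

$$-\log\Delta(t)\sim\frac{(\log t)^3}{12}\sum_i\frac1{\psi'(c_i)} .$$

(ii) *Suppose the prior is regular, and $a_i(s)=1$ and $c_i(s)=e^{\alpha s/(1-\alpha)}$ for all $i$ and all large $s$. Then, under the prior and every posterior, $\Xi_i=\lim_{s\to\infty}e^s\phi_i(s,\infty)$ exists in $(0,\infty)$, and*

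$$-\log\Delta(t)\sim\frac{(1-\alpha)\Gamma(\alpha)}\alpha\,\Lambda_\alpha\sum_i(\rho_i\Xi_i)^\alpha\,t^\alpha .$$

(iii) *Suppose instead that the $\phi_i$ are purely atomic, with fixed masses satisfying $K_i(y)\sim\sigma_iy^{-\alpha}$ as $y\to0$, where $\sigma_i>0$. Suppose the locations are independent, and those of $\phi_i$ have a common density on $(0,\infty)$ of bounded variation with an exponential moment. Then, for every irreducible $p$,*

$$-\log\Delta(t)\sim\Lambda_\alpha\sum_i\sigma_i\rho_i^\alpha\,t^\alpha .$$

Part (iii) applies to Pitman–Yor masses with discount $\alpha$, by conditioning on them; see Pitman and Yor (1997). The count of atoms used for (i) parallels the $\log^2$ laws of Gnedin, Pitman and Yor (2006).

PROOF. We use the identity

$$(4.1)\qquad H_t=\sum_i\int_0^\infty K_i\big(\lambda/(\rho_it)\big)h'(\lambda)\,d\lambda .$$

In (iii), the masses after the $K$ largest sum to $O(K^{1-1/\alpha})$. Keep the $N^{\kappa-2}$ largest, with $\kappa$ large. Averaging the density over cells of length $1/q$ changes the law of each location by $O(1/q)$ in total variation. Hence the $\phi_i$ are scattered, and they almost surely have exponential moments. Since $K_i(y)\le Cy^{-\alpha}$ for all $y>0$, dominated convergence in (4.1) proves (iii).

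For (i) and (ii), drop the index $i$. Let $e(s)$ be a positive nonrandom function and let $s_0$ be a large integer. As $y$ decreases, the number of jumps with $s>s_0$ and $e(s)\Delta A_s\ge y$ is a Poisson process. When its mean is finite and diverges, it is almost surely asymptotic to that mean, which is

$$(4.2)\qquad\int_{s_0}^\infty a(s)c(s)\Psi_{c(s)}\big(y/e(s)\big)ds,\qquad\Psi_c(x)=\int_{\min(x,1)}^1\frac{(1-v)^{c-1}}v\,dv .$$

By the same argument, $[0,s_0]$ contains only $O(\log(1/y))$ jumps of size at least $y$. Since $\phi\{s\}=\phi[s,\infty)\Delta A_s$, we can find $K(y)$ by enclosing $\phi[s,\infty)$ between two such functions $e$.

In (i), the process $-\log\phi(s,\infty)$ is eventually a subordinator in the time scale $b$. Its mean per unit time is

$$\int_0^\infty\frac{cye^{-cy}}{1-e^{-y}}\,dy=c\psi'(c).$$

By the strong law, we may use $e=e^{-\lambda b}$ with $\lambda$ arbitrarily close to $c\psi'(c)$ on either side. Since $\Psi_c(x)=\log(1/x)+O(1)$ for $x<1$, the integral (4.2) is asymptotic to $c\log^2(1/y)/(2\lambda)$. Thus $K(y)\sim\log^2(1/y)/(2\psi'(c))$. Substituting this and $h'(\lambda)\sim1/(2\lambda)$ in (4.1) proves (i).

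In (ii), the independent increments of $-\log\phi(s,\infty)$ eventually have mean $c\psi'(c)=1+O(1/c)$ and variance $-c\psi''(c)=O(1/c)$ per unit time. As $1/c$ is integrable, $\Xi$ exists in $(0,\infty)$. We may therefore use $e(s)=\zeta e^{-s}$ with rational $\zeta$ arbitrarily close to $\Xi$ on either side.

Substitute $u=ye^{s/(1-\alpha)}/\zeta$ in (4.2), so that $c(s)=(u\zeta/y)^\alpha$ and $y/e(s)=u/c(s)$. As $c\to\infty$, we have $\Psi_c(u/c)\to\int_u^\infty v^{-1}e^{-v}dv$, with the bound $\int_u^\infty v^{-1}e^{-v/2}dv$ for $c\ge2$. So (4.2) is asymptotic to

$$(1-\alpha)(\zeta/y)^\alpha\int_0^\infty u^{\alpha-1}\int_u^\infty\frac{e^{-v}}v\,dv\,du=\frac{(1-\alpha)\Gamma(\alpha)}\alpha(\zeta/y)^\alpha .$$

The same formula with $\Xi$ in place of $\zeta$ gives $K(y)$, and we conclude as in (iii). □

The jumps of $U_{ij}$ and $P_{ij}$ give an obvious lower bound for the remainders. In the last two cases that bound does not even give the right constant in the exponent.

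PROPOSITION 4.1. *In cases* (ii) *and* (iii) *there is an $\eta>0$, depending only on $\alpha$, such that almost surely, for large $t$, every jump of $U_{ij}$ or $P_{ij}$ in $[t,\infty)$ is at most $e^{-(1+\eta)H_t}$ in absolute value.*

PROOF. Let $e^{-h_*(\lambda)}$ be the largest probability in the Poisson distribution of mean $\lambda$. The function $h_*$ is nondecreasing, and Fourier inversion with (2.2) gives $h_*\ge h$. For $\lambda\le1$ we have $h_*(\lambda)=\lambda$. Hence $h_*\ge h+\log I_0(1/2)$ on $[1/2,1]$.

A jump at $s$ is at most the probability that some $S_n$ equals $s$. Almost surely, the atoms outside $D$ are linearly independent over the rationals, modulo the rational span of $D$. So $S_n=s$ determines how often each of these atoms has been used.

Condition on $J_0,\dots,J_{n-1}$, and suppose they include $n_i$ visits to $i$. The counts for $\phi_i$ are distributed as independent Poisson variables of means $n_i\phi_i\{x\}$, conditioned to sum to $n_i$. That event has probability at least $(1+n_i)^{-1/2}/C$. The conditional probability of $S_n=s$ is therefore at most

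$$C(1+n)^{m/2}\exp\Big(-\sum_i\sum_{x\notin D}h_*(n_i\phi_i\{x\})\Big).$$

Fix $\varepsilon>0$ and put $s'=(1-\varepsilon)s$. Apply Chernoff's bound to the renewal process of visits to each state. It shows that the paths with $n>Cs$, or with some $n_i<\rho_is'$, contribute $O(e^{-s/C})$ in all.

The number of pairs $(i,x)$ with $1/2\le\rho_is'\phi_i\{x\}\le1$ is asymptotic to $(2^\alpha-1)H_{s'}/\Lambda_\alpha$. Summing over $n\le Cs$ and taking $\varepsilon$ small, we see that any positive $\eta<(2^\alpha-1)\log I_0(1/2)/\Lambda_\alpha$ will do. □

We close with some remarks. In Corollary 4.1(i), the constant does not involve the transition matrix, the prior guess or the data. It is fixed by the precision assigned to very long sojourns, and no finite observation changes it. More generally, Theorem 3.1 shows that every regular prior and posterior is certain that convergence is faster than any power and slower than any exponential.

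Sojourn-time distributions that depend on both the current and the next state can be treated by taking the pairs $(i,j)$ with $p_{ij}>0$ as states. This is possible because Theorem 3.1 allows every irreducible matrix.

The results describe individual draws from the posterior and make no claim about posterior means. We have not treated sojourn times without an exponential moment, and we do not claim that the error term in (3.1) is the best possible.
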